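# Physics-informed learning with optimally placed sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed learning estimates a solution of a partial differential equation (PDE) from noisy values measured inside the domain or on its boundary. We determine how fast a solution can be learned when the sensors may be placed anywhere, even sequentially. For every linear PDE with real constant coefficients and every bounded Lipschitz domain of $\mathbb R^d$, the minimax rate over solutions of smoothness $s$ is $n^{-2s/(2s+\kappa)}$. The number $\kappa\in[d-2,d-1]$ is rational and is read off the complex zeros of the symbol. The rate is sharp up to constants, except in critical cases, where logarithms appear and our bounds differ by at most one of them. A single sensor layout, combined with physics-informed kernel learning and a local average, is nearly optimal for all equations. We also obtain the exact rates for solving elliptic, heat, and transport equations from noisy boundary conditions, and prove that no other placement gives a faster rate.

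## 1. Introduction

**Physics-informed machine learning.** A physical law can be added to a regression problem by penalizing the residual of a PDE (Raissi et al., 2019). For linear equations, Doumèche et al. (2024b) made this approach tractable with physics-informed kernel learning (PIKL). They use PIKL with interior data, to measure how much the PDE accelerates learning, and with noisy boundary data, as a PDE solver. These two experiments differ in where the sensors are. This raises the question of the best accuracy that $n$ measurements can provide, and of where to take them.

**Setting.** Let $d\ge2$ and let $\Omega\subseteq[-L,L]^d$ be a Lipschitz domain. Let $\mathscr D=\sum_{|\alpha|\le r}a_\alpha\partial^\alpha$ have order $r\ge1$ and real constant coefficients. Nothing is assumed about its type. Fix an integer $s\ge r$ with $s>d/2$. The target $f^\star$ belongs to
$$\mathscr F=\{f\in H^s(\Omega):\ \mathscr Df=0,\ \|f\|_{H^s(\Omega)}\le1\}.$$
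We observe $Y_i=f^\star(X_i)+\varepsilon_i$ for $1\le i\le n$, with independent noises $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. A *design* is any rule, possibly randomized, that selects $X_i\in\bar\Omega$ from the previous observations. We study
$$\mathcal R_n=\inf_{\text{design}}\ \inf_{\hat f}\ \sup_{f^\star\in\mathscr F}\ \mathbb E\|\hat f-f^\star\|_{L^2(\Omega)}^2 .$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend on $\Omega,L,\mathscr D,s,\sigma$. Throughout, $n$ is large enough.

**Quantifying the impact of physics.** Doumèche et al. (2024a) bound the risk through an effective dimension, and further upper bounds are given by Brogat-Motte et al. (2026). The closest work is Doumèche (2026), who treats the uniform design on $\Omega$. For exact solutions, he obtains the minimax rate $n^{-2s/(2s+d-1)}$ for elliptic operators with $d<2r$ on domains with a flat face. He obtains the same rate, up to a logarithm, for hyperbolic operators of order one or two, and leaves parabolic equations open.

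**Choosing the design.** Without physics, sequential sampling does not improve the minimax rate over Hölder classes (Castro et al., 2005). For the Helmholtz equation on a ball, Chardon et al. (2014) show that boundary samples improve the stability of least squares. Binev et al. (2023) study the recovery of elliptic solutions from given measurements. Zhao and Lu (2026) give minimax bounds for the physics-informed loss with noisy source and boundary data. A-PIKS (2026) proposes and analyzes an active sampling algorithm for physics-informed kernels. We know of no earlier determination of $\mathcal R_n$.

**Contributions.** Our main result, Theorem 3.3, gives the order of $\mathcal R_n$ for every $\mathscr D$ and $\Omega$. With well-placed sensors, a PDE removes between one and two dimensions from the problem, and every rational value in this range occurs. The wave equation removes one dimension and elliptic equations remove two. The heat equation in one space variable removes three halves. Theorem 4.1 then shows that uniform boundary samples attain the optimal rate for classical boundary value problems.

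## 2. The smoothed PIKL estimator

**The PIKL step.** Let $H^s_{\rm per}$ be the periodic Sobolev space on $[-2L,2L]^d$. Let $H_m$ be its subspace of trigonometric polynomials of degree at most $m$ in each variable, with $H_\infty=H^s_{\rm per}$. Define
$$\tilde f_n=\mathop{\rm argmin}_{f\in H_m}\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\frac1n\|f\|_{H^s_{\rm per}}^2+\|\mathscr Df\|_{L^2(\Omega)}^2 .$$
This is the PIKL estimator with $\lambda_n=1/n$ and $\mu_n=1$. We assume that $m=\infty$, or that $s>r$ and $m^{\min(2s-d,\,2s-2r)}\ge n$.

**The smoothing step.** By the cone property of Lipschitz domains, there are a finite measurable partition $(\Omega_l)$ of $\Omega$ and open balls $B_l\subseteq B(0,1/4)$ such that $x+tB_l\subseteq\Omega$ for $x\in\Omega_l$ and $0<t\le1$. Choose $W_l\in C_c^\infty(B_l)$ with integral one and vanishing moments of orders $1,\dots,s-1$. For a resolution $R\in[2,n]$, set
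$$T_Rf(x)=\int W_l(y)f(x+y/R)\,dy\quad(x\in\Omega_l),\qquad \hat f_n=T_R\tilde f_n .$$

**Stable designs.** Our upper bounds use points drawn independently from a probability measure $\nu$ on $\bar\Omega$. Write
$$\|f\|_\nu^2=\int f^2d\nu+\|\mathscr Df\|_{L^2(\Omega)}^2 .$$

**Definition 2.1 (Stable design).** Let $\gamma\ge1$. The measure $\nu$ is *$\gamma$-stable* if, for all $f\in H^s(\Omega)$, $y\in\partial\Omega$, and $t\ge1/n$,
$$\int_{\Omega\cap B(y,t)}f^2\le\gamma\,t\,\|f\|_\nu^2 .$$

The *universal design* has density proportional to
$$x\mapsto\big({\rm dist}(x,\partial\Omega)+1/n\big)^{-1}$$
on $\Omega$. It depends on neither $\mathscr D$ nor $s$. Its normalizing constant is $O(\log n)$, so its density is $\gtrsim1/(t\log n)$ on $\Omega\cap B(y,t)$. It is therefore stable with $\gamma\lesssim\log n$.

## 3. Measuring the impact of sensor placement

### 3.1 The design dimension

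Let $P(\zeta)=\sum_\alpha a_\alpha(i\zeta)^\alpha$ be the symbol of $\mathscr D$, and let $Z=\{\zeta\in\mathbb C^d:P(\zeta)=0\}$. Each $\zeta\in Z$ gives a solution $e^{i\langle\zeta,x\rangle}$. If ${\rm Im}\,\zeta$ is large, this solution is concentrated near the boundary. A sensor placed there sees it clearly, although its $L^2$ norm is small, so it is cheap to learn. The following integral counts the modes of frequency at most $R$ with the appropriate discount:
$$V(R)=\int_{\xi\in\mathbb R^d,\ |\xi|\le R}\frac{d\xi}{\delta(\xi)^2},\qquad \delta(\xi)=1+{\rm dist}(\xi,Z).$$

**Proposition 3.1 (Design dimension).**

(i) There are a rational $\kappa\in[d-2,d-1]$ and an integer $q\ge0$ such that $V(R)\asymp R^\kappa\log^qR$ for $R\ge2$. Every rational number in $[d-2,d-1]$ occurs.

(ii) One has $\kappa=d-1$ if and only if, for some $C$, the set $\{|\xi|\le R:\delta(\xi)\le C\}$ has measure $\gtrsim R^{d-1}$. In that case $q=0$. Every hypoelliptic operator has $\kappa<d-1$.

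(iii) One has $\kappa=0$ if and only if $d=2$ and $\mathscr D$ is elliptic.

(iv) The classical equations have the following values, where $d$ includes the time variable.

| Equation | Dimension | $\kappa$ | $q$ |
|---|---|---|---|
| Elliptic, any order | $d=2$ | $0$ | $1$ |
| Elliptic, any order | $d\ge3$ | $d-2$ | $0$ |
| Heat | $d=2$ | $1/2$ | $0$ |
| Heat | $d=3$ | $1$ | $1$ |
| Heat | $d\ge4$ | $d-2$ | $0$ |
| Transport, wave | $d\ge2$ | $d-1$ | $0$ |

### 3.2 Minimax rates

**Theorem 3.2 (Risk of the estimator).** If the $X_i$ are drawn independently from a $\gamma$-stable measure, then
$$\sup_{f^\star\in\mathscr F}\mathbb E\|\hat f_n-f^\star\|_{L^2(\Omega)}^2\lesssim R^{-2s}+\frac{\gamma V(R)}n .$$

The same integral limits every estimator and every design.

**Theorem 3.3 (Optimal rate over all designs).**

(i) For every $\mathscr D$ and $\Omega$,
$$\Big(\frac{\log^qn}{n}\Big)^{\frac{2s}{2s+\kappa}}\lesssim\ \mathcal R_n\ \lesssim\Big(\frac{\log^{q+1}n}{n}\Big)^{\frac{2s}{2s+\kappa}}.$$
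The upper bound is achieved by $\hat f_n$ with the universal design.

(ii) If $q=0$, then $\mathcal R_n\asymp n^{-2s/(2s+\kappa)}$. This rate is achieved by $\hat f_n$ with a nonsequential design adapted to $\mathscr D$.

(iii) Both bounds in (i) are attained. On the unit disk, $\mathcal R_n\asymp(\log n)/n$ for $\mathscr D=\Delta$, and $\mathcal R_n\asymp(\log n)^2/n$ for $\mathscr D=\Delta^2$.

Since $\Delta$ and $\Delta^2$ have the same set $Z$, no criterion based on $Z$ alone can close the gap in (i). The theorem also shows that choosing the points sequentially gains at most a logarithm.

**Elliptic equations.** On a convex polytope, the uniform design cannot beat $n^{-2s/(2s+d-1)}$ (Doumèche, 2026, Proposition 4.2). Moving the sensors therefore removes a full additional dimension. In the plane, it turns a nonparametric rate into a nearly parametric one.

**Heat equation on the disk.** For this example, with $s=2$, the numerical effective dimension in Doumèche et al. (2024b) suggests a parametric rate. Theorem 3.3 gives $\mathcal R_n\asymp n^{-8/9}$, so no design achieves a parametric rate uniformly over $\mathscr F$. By Proposition 3.1(iii), planar elliptic equations are the only ones with rate $1/n$ up to logarithms.

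## 4. PDE solving: Learning from noisy boundary conditions

For a well-posed problem, the equation carries information from the boundary to the interior, and this makes boundary designs stable. Below, $x=(x_1,x')$ and $x_1$ is time. On a part of the boundary, "uniform" refers to surface measure.

**Theorem 4.1 (Optimality of boundary data).** Consider one of the following problems.

(a) $\mathscr D$ is elliptic of order two and has no nonzero solution in $H^1_0(\Omega)$. The measure $\nu$ is uniform on $\partial\Omega$.

(b) $\mathscr D=\partial_1-\Delta_{x'}$ on $\Omega=(0,T)\times U$, with $U$ Lipschitz. The measure $\nu$ is uniform on $(\{0\}\times U)\cup((0,T)\times\partial U)$.

(c) $\mathscr D=\langle\beta,\nabla\rangle$ with $\beta\ne0$. The measure $\nu$ is uniform on the inflow boundary, where the outer normal $\mathbf n$ satisfies $\langle\beta,\mathbf n\rangle<0$.

(d) $\mathscr D=\partial_1^2-\Delta_{x'}$ on $\Omega=(0,T)\times U$, with $U$ smooth. The measure $\nu$ is the average of the uniform laws on $(0,T)\times\partial U$ and on an initial strip $(0,T_0)\times U$.

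Then $\nu$ is stable with $\gamma$ independent of $n$. With $R=(n/\log^qn)^{1/(2s+\kappa)}$,
$$\sup_{f^\star\in\mathscr F}\mathbb E\|\hat f_n-f^\star\|_{L^2(\Omega)}^2\asymp\mathcal R_n\asymp\Big(\frac{\log^qn}n\Big)^{\frac{2s}{2s+\kappa}}.$$

In (d), the strip replaces a measurement of the initial velocity, and the constants may depend on the fixed $T_0\in(0,T]$.

**Comparison with traditional solvers.** Consider transport on a square. Feed $n$ equispaced noisy initial values to a consistent explicit one-step linear scheme with fixed real coefficients and a fixed mesh ratio. Its amplification factor $g$ satisfies $g(0)=1$, and $|g|^2$ is even, so $|g(u)|^2\ge1-Cu^2$.

On a region of fixed area, the scheme does not feel the lateral boundary. There, its variance after $k=O(n)$ steps is
$$\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}|g(u)|^{2k}du\gtrsim n^{-1/2}.$$
Theorem 4.1 gives $n^{-2s/(2s+1)}\le n^{-4/5}$. This supports the advantage over raw finite differences observed by Doumèche et al. (2024b). The comparison does not cover schemes whose input is first denoised.

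## 5. Conclusion and future directions

One integral over frequency space governs the learning rate under optimal sensor placement, whatever the type of the equation. For second-order elliptic, heat, and transport problems that are well posed, access to the interior does not improve the rate.

Our results concern scalar equations with constant coefficients that hold exactly, and the resolution $R$ uses the value of $s$. Systems, variable coefficients, and modeling error remain to be studied. When $q\ge1$, we do not determine the exact power of the logarithm outside Theorems 3.3(iii) and 4.1.

## Appendix A. Fundamentals

**Notation.** We write $D=-i\nabla$, so that $\mathscr D=P(D)$, and $P^{(\alpha)}=\partial^\alpha P$. The Fourier multiplier with symbol $b$ is $b(D)$. We set
$$w(\xi)=(1+|\xi|/R)^{-2d}.$$
The function $\delta$ is $1$-Lipschitz and satisfies $1\le\delta(\xi)\lesssim1+|\xi|$.

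The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. The trace norm is at most the sum of the norms of the images of an orthonormal basis. The *synthesis operator* of a finite family $(u_j)$ is $c\mapsto\sum_jc_ju_j$.

**Boundary layers.** Since $\Omega$ is Lipschitz, for bounded $t$ and for $a\ge1$,
$$|\{x\in\mathbb R^d:{\rm dist}(x,\partial\Omega)\le t\}|\lesssim t,\qquad \int_\Omega\frac{dx}{(1+a\,{\rm dist}(x,\partial\Omega))^2}\lesssim\frac1a.\tag{1}$$

**Distance to the zeros.** By Hörmander (1983, Lemma 11.1.4), whenever $P(\xi)\ne0$,
$${\rm dist}(\xi,Z)^{-1}\asymp\sum_{\alpha\ne0}|P^{(\alpha)}(\xi)/P(\xi)|^{1/|\alpha|}.\tag{2}$$
Some derivative of order $r$ is a nonzero constant, so $|P(\xi)|\gtrsim{\rm dist}(\xi,Z)^r$. Moreover, $\mathscr D$ is hypoelliptic if and only if $\delta(\xi)\to\infty$ at infinity (Hörmander, 1983, Section 11.1).

**Rectilinearization.** We use the parameter-free case of the rectilinearization theorem of Cluckers and Miller (2013). Take finitely many positive semialgebraic functions on $\mathbb R^d$. Up to a null set, $\mathbb R^d$ is a finite disjoint union of *charts*, each diffeomorphic to $O\times(0,1)^k$ with $O\subseteq\mathbb R^{d-k}$ bounded and open. On each chart, every given function and the absolute Jacobian are comparable to monomials with rational exponents in the last $k$ variables.

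## Appendix B. Upper bounds

### B.1 Proof of Proposition 3.1

**Asymptotics.** Rectilinearize the semialgebraic functions $\delta$ and $1+|\xi|$. Write the last $k$ variables of a chart as $e^{-u_j}$, with $u\in\mathbb R_+^k$. Then
$$\delta\asymp e^{\langle a,u\rangle},\qquad 1+|\xi|\asymp e^{\langle b,u\rangle},$$
and Lebesgue measure has density $\asymp e^{\langle c,u\rangle}$, for rational vectors $a,b,c$. The bounds on $\delta$ give $0\le a_j\le b_j$. If $b_j=0$, then $c_j<0$ because bounded sets have finite measure, and the variable $u_j$ contributes a constant factor.

For the other variables, put $\kappa_j=(c_j-2a_j)/b_j$ and $v_j=b_ju_j$. Up to constant factors, also in $R$, the chart contributes to $V(R)$ the amount
$$\int_{v\ge0,\ \sum v_j\le\log R}e^{\sum\kappa_jv_j}dv\asymp R^{\bar\kappa}(\log R)^{h-1}.\tag{3}$$
Here $\bar\kappa$ is the largest entry of the list $(0,\kappa_1,\kappa_2,\dots)$ and $h$ is its multiplicity. Indeed, the integral is the convolution of the corresponding exponentials, evaluated at $\log R$.

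Summing over the charts gives $V(R)\asymp R^\kappa\log^qR$ with $\kappa$ rational. Since $\delta\lesssim1+|\xi|$, we have $\kappa\ge d-2$ and $V(R)\to\infty$.

**Proof of (ii).** Choose finitely many unit vectors $\theta$ such that, for each $j\le r$, the operators $\langle\theta,\nabla\rangle^j$ span the homogeneous operators of order $j$. Let
$$\delta_\theta(\xi)=\inf\{|\tau|:\tau\in\mathbb C,\ P(\xi+\tau\theta)=0\}.$$
Factoring in $\tau$ gives $|\langle\theta,\nabla\rangle^jP/P|\le(r/\delta_\theta)^j$. By (2), $\delta\gtrsim1+\min_\theta\delta_\theta$.

On almost every line parallel to $\theta$, the polynomial $P$ has at most $r$ complex roots. The integral of $(1+\delta_\theta)^{-3/2}$ along such a line is therefore at most $4r$. Hence
$$\int_{|\xi|\le R}\delta^{-3/2}\lesssim R^{d-1}.$$
Thus $\kappa\le d-1$, with $q=0$ in case of equality. The region $\{\delta>C\}$ contributes $O(C^{-1/2}R^{d-1})$ to $V(R)$, which proves the criterion. For a hypoelliptic operator, the sets $\{\delta\le C\}$ are bounded, so the criterion fails.

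Summing over dyadic shells also gives
$$\int_{\mathbb R^d}\delta^{-2}w\lesssim V(R).\tag{4}$$

**Examples.** Suppose that $|P|\asymp\varrho^r$ and $|P^{(\alpha)}|\lesssim\varrho^{r-|\alpha|}$ at infinity, for some function $\varrho$. Then (2) gives ${\rm dist}(\xi,Z)\asymp\varrho$ at infinity. This applies to:

- elliptic operators, with $\varrho=|\xi|$;
- the heat operator, with $\varrho=|\xi_1|^{1/2}+|\xi'|$;
- $P=\xi_1^{2a}+|\xi'|^{2b}$ for integers $1\le b<a$, with $\varrho=|\xi_1|+|\xi'|^{b/a}$.

Integrating $(1+\varrho)^{-2}$ gives the first five rows of the table, and $\kappa=d-1-b/a$ in the third case. For transport and waves, the real zeros contain a conic hypersurface, so (ii) applies. This completes (i) and (iv).

Finally, let $d=2$ and let $\mathscr D$ be nonelliptic. Along some real unit vector $\theta$, we have $|P(u\theta)|\lesssim(1+|u|)^{r-1}$. Thus $\delta\lesssim R^{1-1/r}$ on a rectangle inside $B(0,R)$ with sides of order $R$ and $R^{1-1/r}$. Hence $V(R)\gtrsim R^{1/r}$, which proves (iii). ∎

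### B.2 A local estimate

Put
$$t(x)={\rm dist}(x,\partial\Omega)+1/R,\qquad G(t)=\int_{\mathbb R^d}(1+t\delta)^{-4}w .$$

**Lemma B.1.** For $f\in H^s(\Omega)$, $x\in\Omega$, and $t=t(x)$,
$$|T_Rf(x)|^2\lesssim G(t)\int_{\Omega\cap B(x,t/2)}f^2+V(R)\|\mathscr Df\|_{L^2(\Omega)}^2 .$$

*Proof.* If $t\le2/R$, then $G(t)\gtrsim R^d$, and the claim follows from the Cauchy–Schwarz inequality.

Otherwise $B(x,t/2)\subseteq\Omega$, and we use the cutoff technique of Hörmander's theory of hypoellipticity. Let $\chi$ be a fixed bump function, rescaled to be supported in $B(x,t/2)$ and equal to one on $B(x,t/4)$. The functions $\chi_\beta=t^{|\beta|}D^\beta\chi$ are uniformly bounded. Leibniz's rule reads
$$\chi_\beta\,\mathscr Df=\sum_\alpha\frac{(-t)^{-|\alpha|}}{\alpha!}P^{(\alpha)}(D)(\chi_{\alpha+\beta}f).$$
Take Fourier transforms and divide by $P$. Where $\delta\ge\max(2,1/t)$, estimate (2) yields
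$$|\widehat{\chi_\beta f}|\lesssim\delta^{-1}|\widehat{\chi_\beta\mathscr Df}|+(t\delta)^{-1}\sum_{0<|\alpha|\le r}|\widehat{\chi_{\alpha+\beta}f}|.$$
Apply this twice. On the remaining frequencies, $t\delta\lesssim1$. Therefore, everywhere,
$$|\widehat{\chi f}|\lesssim\sum_{|\beta|\le2r}\Big((1+t\delta)^{-2}|\widehat{\chi_\beta f}|+\delta^{-1}|\widehat{\chi_\beta\mathscr Df}|\Big).$$
Since $T_Rf(x)=T_R(\chi f)(x)$ and $\widehat{W_l}$ decays rapidly, $|T_Rf(x)|\lesssim\int w^{1/2}|\widehat{\chi f}|$. We conclude by Cauchy–Schwarz, Plancherel, and (4). ∎

### B.3 Proof of Theorem 3.2

The next lemma is a random-design ridge bound in the spirit of Mourtada and Rosasco (2022) and Pathak et al. (2024).

**Lemma B.2.** Let the $X_i$ be independent with law $\nu$. Suppose that $|T_Rf(x)|^2\le\mathcal K(x)\|f\|_\nu^2$ for all $f\in H^s(\Omega)$ and $x\in\Omega$. Then, for $f^\star\in\mathscr F$,
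$$\mathbb E\|\hat f_n-f^\star\|_{L^2(\Omega)}^2\lesssim R^{-2s}+\frac1n\Big(1+\int_\Omega\mathcal K\Big).$$

*Proof.* In this proof, $H_m$ carries the norm
$$\|f\|^2=\|f\|^2_{H^s_{\rm per}}+n\|\mathscr Df\|^2_{L^2(\Omega)}.$$
By Sobolev embedding, evaluation at $x$ is represented by some $K_x$ with $\|K_x\|\le C_0$. Let $\hat A=I+\sum_iK_{X_i}\otimes K_{X_i}$ and $A=\mathbb E\hat A$. Note that $\langle f,Af\rangle\ge n\|f\|_\nu^2$.

Extend $f^\star$ boundedly to $H^s_{\rm per}$, and let $g\in H_m$ be its Fourier truncation. For finite $m$,
$$\|g-f^\star\|_\infty^2\lesssim m^{d-2s},\qquad\|\mathscr Dg\|_{L^2(\Omega)}^2\lesssim m^{2r-2s}.$$
For $m=\infty$, both quantities vanish. In either case, $\|g\|^2+n\|g-f^\star\|_\infty^2\lesssim1$. The moment conditions give $|\widehat{W_l}(\xi)-1|\lesssim|\xi|^s$, so $\|T_Rg-g\|_{L^2(\Omega)}\lesssim R^{-s}$ by Parseval's identity.

Fix $x$, let $\ell\in H_m$ represent $f\mapsto T_Rf(x)$, and put $h=\hat A^{-1}\ell$. The normal equations give
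$$\langle\ell,\tilde f_n-g\rangle=\sum_i\varepsilon_ih(X_i)+\sum_i(f^\star-g)(X_i)h(X_i)-\langle g,h\rangle .$$
Since $\sum_ih(X_i)^2+\|h\|^2=\langle\ell,\hat A^{-1}\ell\rangle$, it follows that
$$\mathbb E\langle\ell,\tilde f_n-g\rangle^2\lesssim\mathbb E\langle\ell,\hat A^{-1}\ell\rangle.$$

For any real numbers $c_i$, Cauchy–Schwarz gives
$$\langle\ell,\hat A^{-1}\ell\rangle=\sup_f\frac{\langle\ell,f\rangle^2}{\langle f,\hat Af\rangle}\le\sum_ic_i^2+\Big\|\ell-\sum_ic_iK_{X_i}\Big\|^2 .$$
Take $c_i=h_0(X_i)$, where $h_0=A^{-1}\ell$. The vector in the last norm has mean $h_0$ and variance at most $C_0^2n\int h_0^2d\nu$. Hence
$$\mathbb E\langle\ell,\hat A^{-1}\ell\rangle\le(1+C_0^2)\langle\ell,A^{-1}\ell\rangle\le(1+C_0^2)\,\mathcal K(x)/n .$$
Integrating in $x$ bounds $\mathbb E\|T_R\tilde f_n-T_Rg\|^2_{L^2(\Omega)}$. The triangle inequality finishes the proof. ∎

Now let $\nu$ be $\gamma$-stable. The ball $B(x,t(x)/2)$ lies in a ball of radius $2t(x)\ge1/n$ centered on $\partial\Omega$. By Lemma B.1, we may take
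$$\mathcal K(x)\asymp\gamma\,t(x)G(t(x))+V(R).$$
We have $t(1+t\delta)^{-4}\le\delta^{-1}(1+t\delta)^{-2}$. Thus Fubini's theorem, (1), and (4) give
$$\int_\Omega t(x)G(t(x))\,dx\lesssim\int\delta^{-2}w\lesssim V(R).$$
Lemma B.2 proves Theorem 3.2. ∎

### B.4 Proof of the upper bounds in Theorem 3.3

For (i), use the universal design and $R=(n/\log^{q+1}n)^{1/(2s+\kappa)}$.

For (ii), assume $q=0$. Then $\kappa>0$, because $V$ is unbounded. By (3), each chart $\mathcal A$ has at most one index $j$ with $\kappa_j=\kappa$. Let $\theta_{\mathcal A}=a_j/b_j$ for this index, and $\theta_{\mathcal A}=0$ if there is none.

Replacing $\delta^{-2}$ by $\delta^{-2\pm\epsilon}$ changes each $\kappa_j$ into $\kappa_j\pm\epsilon a_j/b_j$. For a small fixed $\epsilon\in(0,1)$, formula (3) and summation over dyadic shells give
$$\int_{\mathcal A}\delta^{-2\pm\epsilon}w\lesssim R^{\kappa\pm\epsilon\theta_{\mathcal A}} .$$
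Consequently,
$$\int\frac{\delta^{-2}w}{\omega(1/\delta)}\lesssim R^\kappa,\qquad\text{where}\quad\omega(t)=\sum_{\mathcal A}\min\big(tR^{\theta_{\mathcal A}},\,t^{-1}R^{-\theta_{\mathcal A}}\big)^\epsilon.\tag{5}$$

Let $\nu$ have density proportional to $\omega(t(x))/t(x)$. By (1), its normalizing constant is $\lesssim\sum_{j\in\mathbb Z}\omega(2^j)\lesssim1$. The density varies by a bounded factor on $\Omega\cap B(x,t(x)/2)$. Lemma B.1 therefore allows
$$\mathcal K(x)\asymp\frac{tG(t)}{\omega(t)}+V(R),\qquad t=t(x).$$
Since $\omega(1/\delta)/\omega(t)\le\max(t\delta,1/(t\delta))$,
$$\frac{t}{\omega(t)(1+t\delta)^4}\le\frac{1}{\delta\,\omega(1/\delta)\,(1+t\delta)^2}.$$
By (1) and (5), $\int_\Omega\mathcal K\lesssim R^\kappa$. Apply Lemma B.2 with $R=n^{1/(2s+\kappa)}$.

In (iii), the upper bound for $\Delta^2$ follows from (i). The upper bound for $\Delta$ follows from the stability of the boundary design, proved in Appendix D. ∎

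## Appendix C. Lower bounds

We construct many exact solutions whose squares have a small sum at every point, so that no sensor is very informative about them. As in the method of fundamental solutions, they are generated by sources outside $\Omega$.

### C.1 An inequality for sequential designs

The following is a form of the van Trees inequality (Gill and Levit, 1995).

**Lemma C.1.** Let $\phi_1,\dots,\phi_N\in H^s(\Omega;\mathbb C)$ satisfy $\mathscr D\phi_j=0$, and let $\psi_1,\dots,\psi_N\in L^2(\Omega;\mathbb C)$. Let $\Phi:\mathbb C^N\to H^s$ and $\Psi:\mathbb C^N\to L^2$ be their synthesis operators, assumed nonzero. Then
$$\mathcal R_n\ge\frac{\big(\sum_j|\langle\phi_j,\psi_j\rangle_{L^2}|\big)^2}{\|\Psi\|^2\big(n\sigma^{-2}\sup_{x\in\bar\Omega}\sum_j|\phi_j(x)|^2+4\pi^2\|\Phi\|_1^2\big)}.$$

*Proof.* Multiply each $\psi_j$ by a phase so that $\langle\phi_j,\psi_j\rangle\ge0$. Put
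$$\tau=\sum_j\langle\phi_j,\psi_j\rangle,\qquad M=\sup_x\sum_j|\phi_j(x)|^2.$$
Replace $\Phi$ and $\Psi$ by their real parts, viewed as maps on $\mathbb R^{2N}$. This preserves $\tau$ and $M$, does not increase $\|\Psi\|$, and at most doubles $\|\Phi\|_1$. The new $\phi_j$ are solutions because $\mathscr D$ is real.

These quantities are invariant under orthogonal changes of basis. We may thus assume that the $\phi_j$ are orthogonal in $H^s$, with norms $b_j$ whose sum $b$ is the trace norm. Discard the indices with $b_j=0$.

Draw the $\theta_j$ independently with densities $l_j^{-1}\cos^2(\pi\theta_j/(2l_j))$ on $[-l_j,l_j]$, where $l_j^2=1/(bb_j)$. Then $f_\theta=\sum_j\theta_j\phi_j$ lies in $\mathscr F$. The Fisher informations of these priors sum to $\sum_j\pi^2/l_j^2=\pi^2b^2$.

Let $S_j$ be the derivative in $\theta_j$ of the logarithm of the joint density of $\theta$ and the data. The design rule does not depend on $\theta$. Hence $S_j$ is the prior score plus the martingale $\sigma^{-2}\sum_i\varepsilon_i\phi_j(X_i)$, and
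$$\sum_j\mathbb ES_j^2\le n\sigma^{-2}M+\pi^2b^2 .$$

We may assume that $\hat f$ is bounded, by projecting it onto $\mathscr F$ in $L^2$. Integration by parts in $\theta_j$ gives $\mathbb E[\langle\hat f-f_\theta,\psi_j\rangle S_j]=\langle\phi_j,\psi_j\rangle$. Summing over $j$ and applying Cauchy–Schwarz,
$$\tau^2\le\|\Psi\|^2\ \mathbb E\|\hat f-f_\theta\|_{L^2}^2\ \sum_j\mathbb ES_j^2 .\qquad∎$$

### C.2 A potential for every polynomial

We need a convolution kernel with symbol $\partial_pP/P$, which plays the role of a double-layer potential. This symbol has only simple poles in the variable $\xi_p$, whatever the multiplicities of $P$.

For $\tau\in\mathbb C$, define
$$e_\tau(u)=\begin{cases}ie^{i\tau u}\mathbf 1_{u>0}&\text{if }{\rm Im}\,\tau\ge0,\\-ie^{i\tau u}\mathbf 1_{u<0}&\text{otherwise.}\end{cases}$$
This is a fundamental solution of $-i\,d/du-\tau$, and $|e_\tau|\le1$.

Let $Q\ne0$ be a complex polynomial of degree at most $r$, and fix a coordinate $p$. In this appendix, $x'$ and $\xi'$ collect the other coordinates. For almost every real $\xi'$, the polynomial $Q(\cdot,\xi')$ is nonzero. Set
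$$E_{Q,p}(x_p,\xi')=\sum_{\tau:\ Q(\tau,\xi')=0}e_\tau(x_p),$$
counting multiplicities. This function is measurable and bounded by $r$. Let $k_{Q,p}$ be its inverse Fourier transform in $\xi'$, a tempered distribution.

The identity $\partial_pQ=\sum_\tau Q/(\xi_p-\tau)$ gives
$$Q(D)(k_{Q,p}*u)=(\partial_pQ)(D)u,\qquad u\in C_c^\infty(\mathbb R^d).\tag{6}$$
If $Q$ is a nonzero constant multiple of $P(\xi+\rho\,\cdot)$, with $\xi\in\mathbb R^d$ and $\rho>0$, rescaling the roots gives
$$k_{P,p}(x)=\rho^{d-1}e^{i\langle\xi,x\rangle}k_{Q,p}(\rho x).\tag{7}$$

Finally, let $k_0=\chi(x_p)k_{P,p}$ for a fixed $\chi\in C_c^\infty(\mathbb R)$. One integration by parts gives $|\widehat{\chi e_\tau}(\xi_p)|\lesssim(1+|\xi_p-\tau|)^{-1}$. Since $(\tau,\xi')\in Z$ for each root of $P(\cdot,\xi')$,
$$|\hat k_0|\lesssim1/\delta.\tag{8}$$

**Lemma C.2 (Crossing the boundary).** There is $c_0\in(0,1]$ with the following property. For every $v\in\mathbb R^d$ with $0<|v|\le c_0$, there is a $|v|$-separated set $\mathcal Y(v)$ of cardinality $\asymp|v|^{1-d}$ such that, for all $y\in\mathcal Y(v)$,
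$$B(y,c_0|v|)\cap\bar\Omega=\emptyset,\qquad B(y+v,c_0|v|)\subseteq\Omega .$$

*Proof.* Choose an integer $N\lesssim1/|v|$ with $N|v|>{\rm diam}\,\Omega$. Then
$$|\Omega|=|(\Omega-Nv)\setminus\Omega|\le N|(\Omega-v)\setminus\Omega|,$$
so $(\Omega-v)\setminus\Omega$ has measure $\gtrsim|v|$.

Remove from this set the points $y$ for which $y$ or $y+v$ is within $c_0|v|$ of $\partial\Omega$. By (1), this costs $O(c_0|v|)$, so a set of measure $\gtrsim|v|$ remains when $c_0$ is small. A maximal $|v|$-separated subset has $\gtrsim|v|^{1-d}$ points. They all lie within $|v|$ of $\partial\Omega$, so (1) gives the reverse bound. ∎

Fix a norm on polynomials of degree at most $r$. Let $\mathcal Q$ be the set of those that have norm one and a zero in the closed unit ball of $\mathbb C^d$. This set is compact and contains no constant.

**Lemma C.3 (Uniform nonlocality).** There are $c>0$ and finitely many triples $(p,z,\varphi)$, with $z\in\mathbb R^d\setminus\{0\}$ and $\varphi\in C_c^\infty(B(0,c_0|z|/2))$ real and even, such that every $Q\in\mathcal Q$ satisfies
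$$|(k_{Q,p}*\varphi*\varphi)(z)|\ge c$$
for one of these triples.

*Proof.* Let $\varphi_\epsilon$ be a standard even mollifier supported in $B(0,\epsilon)$. Consider the countably many triples $(p,z,\varphi_\epsilon)$ with $z$ and $\epsilon$ rational and $\epsilon<c_0|z|/2$. If the lemma fails, there is a sequence $Q_j\in\mathcal Q$ along which the displayed quantity tends to zero for every such triple.

Passing to a subsequence, $Q_j\to Q\in\mathcal Q$. Choose $p$ with $\partial_pQ\ne0$. Along a further subsequence, $E_{Q_j,p}$ converges weak-* in $L^\infty$ to some $E$. Let $k$ be the inverse Fourier transform of $E$ in $\xi'$. Then $k_{Q_j,p}\to k$ as distributions. In the limit, (6) gives $Q(D)(k*u)=(\partial_pQ)(D)u$ for all test functions $u$, so $k\ne0$.

On the other hand, the continuous function $k*\varphi_\epsilon*\varphi_\epsilon$ vanishes for $|z|>2\epsilon/c_0$. Letting $\epsilon\to0$ shows that $k$ is supported at the origin. Hence the bounded function $E$ is supported in the hyperplane $\{x_p=0\}$. Thus $E=0$ and $k=0$, a contradiction. ∎

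### C.3 Proof of the lower bound in Theorem 3.3(i)–(ii)

**Choice of frequencies.** Fix a power of two $\rho_0\ge1$ such that $|z|/\rho_0\le c_0$ for all triples of Lemma C.3. Let $R$ be large, so that $\delta\le2R$ on $B(0,R)$. Below, $\rho$ ranges over the powers of two in $[\rho_0,4R]$.

Let $\Xi_\rho$ be a maximal $\rho$-separated subset of $S_\rho=\{|\xi|\le R:\delta(\xi)\le\rho\}$. Each $\xi\in B(0,R)$ belongs to some $S_\rho$ with $\rho\lesssim\delta(\xi)$. Therefore
$$\sum_\rho\rho^{d-2}\,\#\Xi_\rho\gtrsim\sum_\rho\rho^{-2}|S_\rho|\gtrsim V(R).\tag{9}$$

For $\xi\in\Xi_\rho$, the normalization of $P(\xi+\rho\,\cdot)$ belongs to $\mathcal Q$, so Lemma C.3 assigns a triple to $(\rho,\xi)$. Keep only the pairs assigned to the triple $(p,z,\varphi)$ that contributes most to the left side of (9). That side is still $\gtrsim V(R)$.

**The family of solutions.** For each index $j=(\rho,\xi,y)$, with $\xi\in\Xi_\rho$ and $y\in\mathcal Y(z/\rho)$, define
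$$u_j(x)=\rho^{d/2}\varphi(\rho(x-y))e^{i\langle\xi,x\rangle},\qquad \psi_j(x)=\rho^{d/2}\varphi(\rho(x-y)-z)e^{i\langle\xi,x\rangle},$$
and $\phi_j=k_{P,p}*u_j$. The source $u_j$ is supported outside $\bar\Omega$, so the smooth function $\phi_j$ solves $\mathscr D\phi_j=0$ on $\Omega$, by (6). The function $\psi_j$ is supported in $\Omega$.

By (7) and Lemma C.3, $|\langle\phi_j,\psi_j\rangle|\ge c/\rho$. Since $\#\mathcal Y(z/\rho)\asymp\rho^{d-1}$,
$$\sum_j|\langle\phi_j,\psi_j\rangle|\gtrsim V(R).\tag{10}$$

**Almost orthogonality.** Put $\tilde u_j=(1-R^{-2}\Delta)^{s+d}u_j$, and let $\mathcal U$ be the synthesis operator of $(\tilde u_j)$ in $L^2(\mathbb R^d)$. Since $|\xi|$ and $\rho$ are at most $4R$, each $\tilde u_j$ has the same form as $u_j$. Its profile is supported in ${\rm supp}\,\varphi$ and has uniformly bounded derivatives of each order.

For fixed $(\rho,y)$, the inner products of the $\tilde u_j$ at frequencies $\xi$ and $\eta$ are thus $O((1+|\xi-\eta|/\rho)^{-d-1})$. Schur's test bounds their Gram matrix.

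The supports attached to different pairs $(\rho,y)$ have bounded overlap. Indeed, they are disjoint for fixed $\rho$, and they lie at distance $\asymp1/\rho$ from $\partial\Omega$. The same arguments apply to the $\psi_j$. Hence
$$\|\mathcal U\|+\|\Psi\|\lesssim1.\tag{11}$$

**Pointwise bound.** Choose the cutoff in $k_0$ equal to one on a large fixed interval. Then $\phi_j=k_0*u_j$ near $\bar\Omega$, so $\Phi$ is the restriction to $\Omega$ of $b(D)\mathcal U$, where
$$b(\eta)=\hat k_0(\eta)(1+|\eta|^2/R^2)^{-s-d}.$$
For a unit vector $c$, Cauchy–Schwarz gives $|\Phi c(x)|\lesssim\|b\|_{L^2}\|\mathcal U\|$. By (8), (4), and (11),
$$\sup_{x\in\bar\Omega}\sum_j|\phi_j(x)|^2\lesssim V(R).\tag{12}$$

**Trace norm.** We decompose into boxes in space and frequency, following Birman and Solomyak (1977). Tile frequency space by the maximal dyadic cubes $I$ whose diameter $l_I$ is at most $\min_I\delta$. On $I$, we have $l_I\le\delta\le4l_I$, and $w$ varies by a bounded factor. We claim that
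$$\|\mathbf 1_I(D)\,\mathcal U\|_1\lesssim l_I^{d-1}.\tag{13}$$

First consider the indices with $\rho\ge l_I/2$. Their sources lie within $O(1/l_I)$ of $\partial\Omega$. By (1), this region is covered by $O(l_I^{d-1})$ disjoint cubes $J$ of side $1/l_I$. Each operator $\mathbf 1_I(D)\mathbf 1_J$ has trace norm $O(1)$. Indeed, after translation and scaling, it amounts to the kernel $e^{-i\langle\eta,x\rangle}$ on a fixed bounded box, whose Taylor series is an absolutely convergent sum of rank-one kernels. By (11), these indices contribute $O(l_I^{d-1})$.

Next, let $\rho<l_I/2$ and $\xi\in\Xi_\rho$. Since $\delta(\xi)\le\rho$ and $\delta$ is $1$-Lipschitz, ${\rm dist}(\xi,I)\ge l_I/2$. With $\eta_I$ the center of $I$, the smoothness of the profiles gives
$$\|\mathbf 1_I(D)\tilde u_j\|_{L^2}\lesssim(1+|\xi-\eta_I|/\rho)^{-d-1}.$$
The sum over $\xi\in\Xi_\rho$ is $O(1)$. Summing over $y$ and $\rho$ gives $O(\sum_{\rho<l_I/2}\rho^{d-1})=O(l_I^{d-1})$. This proves (13).

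By (8), $(1+|\eta|)^s|b(\eta)|\lesssim R^s\delta(\eta)^{-1}w(\eta)$. Therefore (13) and (4) give
$$\|\Phi\|_1\lesssim R^s\sum_Il_I^{d-1}\sup_I(\delta^{-1}w)\lesssim R^s\int\delta^{-2}w\lesssim R^sV(R).\tag{14}$$

**Conclusion.** Inserting (10), (11), (12), and (14) into Lemma C.1,
$$\mathcal R_n\gtrsim\frac{V(R)^2}{nV(R)+R^{2s}V(R)^2}\gtrsim\min\Big(\frac{V(R)}n,\ R^{-2s}\Big).$$
Take $R=(n/\log^qn)^{1/(2s+\kappa)}$. ∎

### C.4 Proof of the lower bounds in Theorem 3.3(iii)

The bound for $\Delta$ follows from (i). For $\Delta^2$, take
$$\phi_j(x)=\sqrt j\,(1-|x|^2)\,{\rm Re}\,(x_1+ix_2)^j,\qquad1\le j\le N .$$
These functions are biharmonic and orthogonal in $L^2$, with $\|\phi_j\|_{L^2}\asymp1/j$. Let $\psi_j=\phi_j/\|\phi_j\|_{L^2}$. Then $\|\Psi\|=1$ and $\sum_j\langle\phi_j,\psi_j\rangle\asymp\log N$. Moreover,
$$\sum_j\phi_j(x)^2\le(1-|x|^2)^2\sum_{j\le N}j|x|^{2j}\le1,\qquad\|\Phi\|_1\le\sum_j\|\phi_j\|_{H^s}\lesssim N^{s+2}.$$
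With $N=\lfloor n^{1/(2s+4)}\rfloor$, Lemma C.1 gives $\mathcal R_n\gtrsim(\log n)^2/n$. ∎

## Appendix D. Proof of Theorem 4.1

By Theorem 3.2 and the lower bound in Theorem 3.3(i), it suffices to prove stability. By density, we may take $f$ smooth on $\bar\Omega$.

Let $U\subseteq\mathbb R^k$ be a bounded Lipschitz domain. The nontangential maximal function of $u$ at $y\in\partial U$ is
$$u^*(y)=\sup\{|u(x)|:x\in U,\ |x-y|\le2\,{\rm dist}(x,\partial U)\}.$$
For a given $x$, the admissible points $y$ have surface measure $\gtrsim{\rm dist}(x,\partial U)^{k-1}$. Hence, for every ball $B$ of radius $t$,
$$\int_{U\cap B}u^2\lesssim\int_{\partial U}u^*(y)^2\int_B|x-y|^{1-k}dx\,dy\lesssim t\,\|u^*\|^2_{L^2(\partial U)}.\tag{15}$$

**(a) Elliptic equations.** A linear change of variables and conjugation by an exponential reduce $\pm\mathscr D$ to $\Delta+c$. Write $f=u+v$, with $u$ harmonic and $v\in H_0^1(\Omega)$. Dahlberg (1979) proved that $\|u^*\|_{L^2(\partial\Omega)}\lesssim\|f\|_{L^2(\partial\Omega)}$ on Lipschitz domains. Thus (15) gives the required bound for $u$, and also $\|u\|_{L^2(\Omega)}\lesssim\|f\|_\nu$.

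Since $c$ is not a Dirichlet eigenvalue of $-\Delta$,
$$\|v\|_{H^1}\lesssim\|(\Delta+c)f-cu\|_{L^2}\lesssim\|f\|_\nu .$$
Extend $v$ by zero. The trace inequality on parallel hyperplanes gives $\int_Bv^2\lesssim t\|v\|_{H^1}^2$.

**(b) Heat equation.** Write $f=u+v$, where $u$ is the integral of the lateral values of $f$ against caloric measure. The nontangential maximal function of $u$ is bounded in $L^2((0,T)\times\partial U)$ by the $L^2$ norm of these values (Fabes and Salsa, 1983). For an interval $U$, this is the Hardy–Littlewood inequality. Apply (15) at each time and integrate.

The remainder $v$ is given by Duhamel's formula for the Dirichlet heat semigroup, with initial value $f(0,\cdot)$ and source $\mathscr Df$. Hence $\sup_{x_1}\|v(x_1,\cdot)\|_{L^2(U)}\lesssim\|f\|_\nu$. This suffices, since a ball of radius $t$ lies in a time slab of width $2t$.

**(c) Transport equation.** We may assume $\mathscr D=\partial_1$. Let $\chi(x_1)$ decrease linearly from $1$ to $0$ on $[y_1-t,y_1+t]$, and be constant on either side. Let $\Gamma$ be the inflow boundary. The divergence theorem applied to $\partial_1(\chi f^2)$ gives
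$$\frac1{2t}\int_{\Omega\cap\{|x_1-y_1|<t\}}f^2\le\int_\Gamma f^2+2\|f\|_{L^2(\Omega)}\|\mathscr Df\|_{L^2(\Omega)}.$$
Taking $t={\rm diam}\,\Omega$ shows that $\|f\|_{L^2(\Omega)}\lesssim\|f\|_\nu$. Stability follows for every $t$.

**(d) Wave equation.** Let $u$ have zero initial data, source $\mathscr Df$, and the same lateral values as $f$. By Lasiecka et al. (1986),
$$\sup_{x_1}\|u(x_1,\cdot)\|_{L^2(U)}\lesssim\|f\|_{L^2((0,T)\times\partial U)}+\|\mathscr Df\|_{L^2(\Omega)}.$$
In the Dirichlet eigenbasis of $U$, each coefficient of $v=f-u$ has the form $a\cos\lambda x_1+b\sin\lambda x_1$, with $\lambda$ bounded away from zero. Its squared $L^2(0,T_0)$ norm is $\gtrsim a^2+b^2$. Therefore
$$\sup_{x_1}\|v(x_1,\cdot)\|_{L^2(U)}\lesssim\|v\|_{L^2((0,T_0)\times U)}\lesssim\|f\|_\nu .$$
Integrating over a time slab of width $2t$ completes the proof. ∎

## References

A-PIKS: Active learning for physics-informed kernel methods. arXiv:2612.15598, 2026.

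P. Binev, A. Bonito, A. Cohen, W. Dahmen, R. DeVore, and G. Petrova. Solving PDEs with incomplete information. arXiv:2301.05540, 2023.

M. Sh. Birman and M. Z. Solomyak. Estimates of singular numbers of integral operators. *Russian Mathematical Surveys*, 32, 1977.

L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, and L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. *Advances in Neural Information Processing Systems*, 18, 2005.

G. Chardon, A. Cohen, and L. Daudet. Sampling and reconstruction of solutions to the Helmholtz equation. *Sampling Theory in Signal and Image Processing*, 13, 2014.

R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. *Journal of Functional Analysis*, 264, 2013.

B. E. J. Dahlberg. On the Poisson integral for Lipschitz and $C^1$-domains. *Studia Mathematica*, 66, 1979.

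N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

N. Doumèche, F. Bach, G. Biau, and C. Boyer. Physics-informed machine learning as a kernel method. *Conference on Learning Theory*, 2024a.

N. Doumèche, F. Bach, G. Biau, and C. Boyer. Physics-informed kernel learning. arXiv:2409.13786, 2024b.

E. Fabes and S. Salsa. Estimates of caloric measure and the initial-Dirichlet problem for the heat equation in Lipschitz cylinders. *Transactions of the American Mathematical Society*, 279, 1983.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

I. Lasiecka, J.-L. Lions, and R. Triggiani. Non homogeneous boundary value problems for second order hyperbolic operators. *Journal de Mathématiques Pures et Appliquées*, 65, 1986.

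J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *The Annals of Statistics*, 52, 2024.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *Journal of Computational Physics*, 378, 2019.

Y. Zhao and Y. Lu. Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. arXiv:2605.08672, 2026.
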